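# SIGMA-DELTA QUANTIZATION OF FINITE FRAME EXPANSIONS BEYOND THE RATE $1/N^r$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lammers, Powell and Yılmaz showed that a signal can be recovered with error $O(1/N^r)$ after its $N$ harmonic frame coefficients are quantized by a stable $r$th order Sigma-Delta scheme. We improve this exponent using nonlinear (consistent) reconstruction, under a regularity condition on the quantization rule. The condition holds for linear rules that involve the last state variable and for the one-bit rules of Daubechies and DeVore. For harmonic frames in their natural order, the error is $O(1/N^{r+2^{-r}})$, uniformly over signals at a fixed distance from those with constant coefficients. If the dimension is even and $N$ is divisible by a fixed integer, an explicit ordering gives error $O(1/N^{r+1})$, uniformly outside a fixed ball about the origin. For the two types of rules just named, no unit-norm frame or decoder gives a larger exponent, and the origin must be avoided. No dither or statistical assumption is used.

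*Key words and phrases.* Sigma-Delta quantization, finite frames, consistent reconstruction, alternative dual frames.

## 1. Introduction

If $\{e_n\}_{n=1}^N$ is a frame for $\mathbb R^d$ with dual frame $\{f_n\}_{n=1}^N$, then

$$\forall x\in\mathbb R^d,\qquad x=\sum_{n=1}^N\langle x,e_n\rangle f_n. \tag{1.1}$$

A Sigma-Delta ($\Sigma\Delta$) scheme reads the coefficients in (1.1) one at a time and replaces them by letters $q_n$ from a finite alphabet. The signal is then usually estimated by

$$\widetilde x=\sum_{n=1}^N q_nf_n. \tag{1.2}$$

Lammers, Powell and Yılmaz [11, Theorems 7.2 and 8.8] constructed duals of the harmonic frames for which every stable $r$th order scheme gives $\|x-\widetilde x\|=O(1/N^r)$.

We ask whether the output of a given scheme determines $x$ more accurately than this. The estimate $O(1/N^r)$ uses only the boundedness of the state variables. We show that stability also forces the state to pass very close to a decision threshold at certain times, and that each such passage gives an accurate linear equation for $x$.

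For stable schemes with a regular rule (Definition 3.1), this raises the exponent for harmonic frames to $r+2^{-r}$. In even dimension, for $N$ divisible by a fixed integer, a suitable ordering raises it to $r+1$. Both bounds are deterministic and cover one-bit schemes of every order. Unlike the bound of [11], they use nonlinear reconstruction, and they require $x$ to stay away from the signals with constant frame coefficients. On the remaining signals the error is still $O(1/N^r)$.

**Overview.** Sections 2 and 3 contain background on frames and $\Sigma\Delta$ schemes, and review earlier estimates. Section 4 gives lower bounds that apply to all decoders. Section 5 gives a sufficient condition for an accurate threshold passage. Section 6 verifies this condition for frame paths in their natural order (Theorem 6.1). Section 7 constructs the ordering of the harmonic frames that attains the exponent $r+1$ (Theorem 7.2). For linear rules, it also gives a fast decoder that selects an alternative dual frame from the quantized data.

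## 2. Finite frames and frame paths

We identify a frame $\{e_n\}_{n=1}^N$ with the $d\times N$ matrix $E$ whose columns are the $e_n$. The coefficient sequence of $x$ is $E^*x$, and $F$ is a dual frame if $FE^*=I_d$. All encoding frames in this paper satisfy $\|e_n\|\le1$, where $\|\cdot\|$ is the Euclidean norm.

A *frame path* is a piecewise $C^1$ map $e:[0,1]\to\mathbb R^d$ with $\|e(\theta)\|\le1$ whose coordinates are linearly independent in $L^2[0,1]$. For large $N$, the samples $\{e(n/N)\}_{n=1}^N$ form a frame. We write $\psi_x(\theta)=\langle x,e(\theta)\rangle$.

**Example 2.1** (Harmonic frames). Let $J=\lfloor d/2\rfloor$. For even $d$ put

$$h(\theta)=\sqrt{2/d}\,\big[\cos2\pi\theta,\ \sin2\pi\theta,\ \dots,\ \cos2\pi J\theta,\ \sin2\pi J\theta\big]^T.$$

For odd $d$, insert an additional first coordinate $1/\sqrt d$. If $N>d$ then $H_N^d=\{h(n/N)\}_{n=1}^N$ is a unit-norm tight frame. The case $d=2$ gives the roots-of-unity frames.

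## 3. Sigma-Delta quantization

### 3.1. Stable schemes

Let $\mathcal A=\{\pm\delta/2,\dots,\pm(K-1/2)\delta\}$, and let $Q$ round to the nearest element of $\mathcal A$, with a fixed convention for ties. As in [11], an $r$th order scheme with rule $G:\mathbb R^{r+1}\to\mathbb R$ and input $y=(y_n)_{n=1}^N$ is the iteration

$$\begin{aligned}q_n&=Q\big(G(y_n,u^1_{n-1},\dots,u^r_{n-1})\big),\\ u^1_n&=u^1_{n-1}+y_n-q_n,\\ u^j_n&=u^j_{n-1}+u^{j-1}_n,\qquad 2\le j\le r,\end{aligned}\tag{3.1}$$

with $u_0^j=0$. It is *stable* if there are $C_1,C_2>0$, independent of $N$, such that $\|y\|_\infty\le C_1$ implies $|u_n^j|\le C_2$ for all $j$ and $n$. We call such inputs *admissible*.

Denote the argument of $G$ at time $n$ by

$$z_n=(s_n,t_n),\qquad s_n=(y_n,u^1_{n-1},\dots,u^{r-1}_{n-1}),\qquad t_n=u^r_{n-1}.$$

Let $(Sy)_n=y_1+\dots+y_n$. Then $u^j=S^j(y-q)$, so that

$$z_n=Z_n(y)+k_n(q),\tag{3.2}$$

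where

$$Z_n(y)=\big(y_n,(Sy)_{n-1},\dots,(S^ry)_{n-1}\big),\qquad k_n(q)=-\big(0,(Sq)_{n-1},\dots,(S^rq)_{n-1}\big).$$

The vector $Z_n(y)$ is linear in $y$. The vector $k_n(q)$ has coordinates in $(\delta/2)\mathbb Z$ and depends only on $q_1,\dots,q_{n-1}$. This lattice structure is well known, see [9]. In particular, if $y$ and $y'$ have the same output, then

$$z_n-z_n'=Z_n(y-y').\tag{3.3}$$

### 3.2. Regular rules

A finite family of affine functions on $\mathbb R^r$, called *walls*, divides $\mathbb R^r$ into *cells*. Two points lie in the same cell if each wall has the same sign (positive, negative or zero) at both. The family may be empty.

**Definition 3.1.** The rule $G$ is *regular* if there are finitely many walls, a constant $\kappa$, and $\kappa$-Lipschitz functions $\Theta_{\alpha\beta}:\mathbb R^r\to\mathbb R$, indexed by distinct $\alpha,\beta\in\mathcal A$, with the following property. If $z=(s,t)$ and $\hat z=(\hat s,\hat t)$ satisfy $Q(G(z))=\alpha$ and $Q(G(\hat z))=\beta$, and $s,\hat s$ lie in the same cell, then

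$$|t-\Theta_{\alpha\beta}(s)|\le\kappa\|z-\hat z\|.\tag{3.4}$$

The rule is *polyhedral* if $Q(G(z))$ is determined by the signs of finitely many affine functions of $z$.

Thus a regular rule changes its output only at a wall or at a Lipschitz graph over the variables $s$.

**Example 3.2** (Linear rules). Suppose that $G$ is Lipschitz and that $|G(s,t)-G(s,\hat t)|\ge c|t-\hat t|$ for some $c>0$. The equation

$$G(s,\Theta_{\alpha\beta}(s))=\min(\alpha,\beta)+\delta/2$$

defines a Lipschitz function $\Theta_{\alpha\beta}$. Its right side lies between $G(z)$ and $G(\hat z)$, so (3.4) holds with no walls. In particular, every *linear rule*

$$G=a_0y+a_1u^1+\dots+a_ru^r,\qquad a_r\ne0,\tag{3.5}$$

is regular and polyhedral. This covers the standard first order scheme and the stable multi-bit schemes with $a_0=\dots=a_r=1$. It also covers the stable one-bit second order scheme

$$q_n=\operatorname{sign}\big(u^1_{n-1}+\tfrac12u^2_{n-1}\big).\tag{3.6}$$

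See [11, Examples 5.1 and 5.2]. Here sign takes only the values $\pm1$.

**Example 3.3** (Nested sign rules). The stable one-bit schemes of arbitrary order $r\ge2$ due to Daubechies and DeVore [5] have outputs of the form

$$\operatorname{sign}\Big(a_0y+u^1+M_1\operatorname{sign}\big(u^2+\dots+M_{r-1}\operatorname{sign}(u^r)\cdots\big)\Big).$$

These rules are polyhedral. Take the walls $a_0y+u^1\pm M_1$ and $u^j\pm M_j$, $2\le j<r$. Within one cell the output depends only on the sign of $t$, so the rule is regular with $\Theta_{\alpha\beta}=0$.

The schemes of [6] have a longer memory than (3.1), and we do not treat them.

### 3.3. Reconstruction and earlier estimates

Let $\|x\|\le C_1$. We call $\widetilde x$ *consistent* with $x$ if $\|\widetilde x\|\le C_1$ and the inputs $E^*x$ and $E^*\widetilde x$ produce the same output. For a linear rule, (3.2) turns the latter condition into at most $2N$ linear inequalities.

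For a fixed stable scheme, the rate $1/N^r$ of [11] was extended to piecewise smooth frame paths in [3], using Sobolev duals. Faster rates are known if the quantizer is changed, either by letting $r$ grow with $N$ [10] or by using a different type of noise shaping [4].

Less is known about exceeding the exponent $r$ for a given scheme. For $r=1$, linear reconstruction gives $O(N^{-5/4}\log N)$ under additional hypotheses [2]. This builds on Güntürk's bandlimited estimate with exponent $4/3-\epsilon$ [7]. Refined estimates for higher order schemes with constant inputs appear in [8, 9]. Thao and Vetterli [15] predicted a mean squared error of order $1/N^{2r+2}$ for consistent reconstruction, from a model of the quantization error and from experiments. Thao [13] proved a lower bound of that order. We know of no earlier bound $o(1/N^r)$ for the one-bit higher order schemes above that holds for every signal with nonconstant harmonic frame coefficients.

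Below, the constants in $\lesssim$ and $\asymp$ may depend on $d$ and on the scheme, but never on $N$. In Section 6 they may also depend on the frame path and on the set of signals.

## 4. Lower bounds for arbitrary decoders

If the output is constant on a segment, then the worst-case error of every decoder on that segment is at least half its length. Part (i) below is a version of the cell counting argument of [13].

**Proposition 4.1.** *Consider a stable $r$th order scheme with a polyhedral rule. There is $c>0$ such that the following hold for every frame with $\|e_n\|\le1$, in any order.*

*(i) Every segment of length $\rho$ in $\{\|x\|\le C_1\}$ contains a segment of length $c\rho/N^{r+1}$ on which the output is constant.*

*(ii) For each unit vector $v$, the output is constant on $\{av:0<a<c/N^r\}$.*

*Proof.* Note that $\|Z_n(E^*x)\|\lesssim N^r\|x\|$.

(i) By (3.2) and stability, as $x$ moves along the segment, $-k_n(q)$ stays within a bounded distance of a segment of length $O(N^r)$. Hence $k_n(q)$ belongs to a set $\mathcal K_n$ of $O(N^r)$ lattice points.

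For each $n$, each $k\in\mathcal K_n$ and each affine function $\ell$ defining the rule, consider $\ell(Z_n(E^*x)+k)$ on the segment. If it has exactly one zero, mark that point. This marks $O(N^{r+1})$ points. On an open interval free of marks, constancy of $q_1,\dots,q_{n-1}$ implies constancy of $k_n(q)$, and hence of $q_n$. So the entire output is constant there.

(ii) For $0<a<c/N^r$ we have $\|Z_n(aE^*v)\|\lesssim c$. Thus, for small $c$, the vectors $k_n(q)$ lie in a fixed finite set. Let $k$ belong to this set. If $\ell(k)\neq0$, then $\ell(Z_n(aE^*v)+k)$ has the sign of $\ell(k)$ once $c$ is small enough. If $\ell(k)=0$, then this expression is a constant multiple of $a$. In both cases its sign is independent of $a$, and the same induction applies. □

## 5. Slow sweeps and threshold passages

For memoryless quantization, a slowly varying input is located accurately when it crosses a threshold [14]. The state of a $\Sigma\Delta$ scheme makes large jumps, and we have no formula for it when the quantizer is overloaded. We therefore ask only that it vary slowly modulo a lattice.

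Call a finite real sequence *$\nu$-monotone* if it can be split into at most $\nu$ consecutive weakly monotone runs. Such a sequence changes sign at most $3\nu$ times, counting zero as a sign. If the differences of a sequence are $\nu$-monotone, then the sequence is $2\nu$-monotone.

Fix $\gamma,B>0$ and positive integers $P,\nu$. A *counter* for an output $q$ on an interval $I$ of integers is a sequence

$$k_n\in\gamma\mathbb Z^{r+1}\cap\big(\{0\}\times[-B,B]^{r-1}\times\mathbb R\big),\qquad n\in I,$$

such that $k_{n+1}=\Psi(k_n,q_n)$ for some map $\Psi$ independent of $n$.

**Property 5.1.** *Let $y$ be an admissible input with output $q$, let $k$ be a counter for $q$ on $I$, and write $z_n-k_n=(\sigma_n,T_n)\in\mathbb R^r\times\mathbb R$. We require the following.*

*(a) $\|(\sigma_{n+P},T_{n+P})-(\sigma_n,T_n)\|\le\varepsilon$ whenever $n,n+P\in I$.*

*(b) For each wall $\lambda$, the sequence $\lambda(\sigma_n)$ is $\nu$-monotone on each residue class modulo $P$ in $I$.*

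**Theorem 5.2.** *Consider a stable scheme with a regular rule. There are constants $M\in\mathbb N$ and $W,C>0$, depending only on the scheme and on $\gamma,B,P,\nu$, such that the following holds.*

*Suppose that $y$ and $y'$ have the same output, and that both satisfy Property 5.1 with the same counter and with $\varepsilon\le1/M$. Suppose also that, for the input $y$, one has $|T_m-T_{m'}|\ge W$ for some $m,m'\in I$ congruent modulo $P$. Then there are $n,n+\omega\in I$ such that*

$$\omega\in\{P,2P,\dots,MP\},\qquad k_n=k_{n+\omega},\qquad q_n\ne q_{n+\omega},\tag{5.1}$$

*and*

$$|t_n-t_n'|\le C\big(\varepsilon+\|s_n-s_n'\|\big).\tag{5.2}$$

*Proof.* Let $M$ bound the number of points of $\gamma\mathbb Z^r$ in every box $[-B,B]^{r-1}\times[a,a+2C_2+2]$, $a\in\mathbb R$.

I. We first avoid the walls. The first $r$ coordinates of $k_n$ lie in a finite set $\mathcal F$ depending only on $r,\gamma,B$. Call $n$ *critical* if $n,n+P\in I$ and, for some $b\in\mathcal F$, the points $\sigma_n+b$ and $\sigma_{n+P}+b$ lie in different cells, or the same is true for $\sigma'$. By Property 5.1(b), the number of critical times is at most a constant $M'$. Put

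$$W=(M'+1)(2C_2+3).$$

Assume $m<m'$, and divide $[m,m')$ into intervals of length $P$. Discard those containing a critical time. Across each discarded interval, $T$ changes by at most $\varepsilon\le1$. At most $M'+1$ runs of intervals remain, so $T$ changes by at least $2C_2+2$ across one of them. Renaming its endpoints, we may assume that

$$[m,m')\text{ contains no critical time},\qquad |T_m-T_{m'}|\ge2C_2+2.\tag{5.3}$$

Since $M\varepsilon\le1$, we have $m'>m+MP$.

II. At the $M+1$ times $n=m,m+P,\dots,m+MP$ we have $|T_n-T_m|\le1$. The last coordinate $t_n-T_n$ of $k_n$ then lies in an interval of length $2C_2+2$. Hence $k_{n_0}=k_{n_0+\omega}$ for two of these times $n_0<n_0+\omega$.

Suppose that $q_n=q_{n+\omega}$ for all $n_0\le n\le m'-\omega$. The recursion for $k$ then makes it $\omega$-periodic on $[n_0,m']$. Thus $k_{m'}=k_n$ for some $n\in[n_0,n_0+\omega]$ congruent to $m$ modulo $P$. It follows that

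$$|T_{m'}-T_m|\le|t_{m'}-t_n|+|T_n-T_m|\le2C_2+1,$$

which contradicts (5.3).

So there is a first $n\in[n_0,m'-\omega]$ with $q_n\ne q_{n+\omega}$. The recursion gives $k_n=k_{n+\omega}$ at this time, which proves (5.1).

III. Since $k_n=k_{n+\omega}$, Property 5.1(a) gives $\|z_n-z_{n+\omega}\|\le M\varepsilon$. By (5.3), the points $s_n$ and $s_{n+\omega}$ lie in the same cell. Both statements also hold for $y'$. With $\alpha=q_n$ and $\beta=q_{n+\omega}$, inequality (3.4) yields

$$|t_n-\Theta_{\alpha\beta}(s_n)|\le\kappa M\varepsilon,\qquad|t_n'-\Theta_{\alpha\beta}(s_n')|\le\kappa M\varepsilon.$$

Since $\Theta_{\alpha\beta}$ is Lipschitz, (5.2) follows. □

## 6. Frame paths in their natural order

Near a point where the input crosses a rational multiple of $\delta$, the first state variable follows a flat parabola modulo a lattice. Near a point where this parabola meets the lattice, the second state variable does the same, and so on. Each step costs a square root in the speed, as in the bound of Bambah and Chowla for gaps between sums of two squares [1].

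**Theorem 6.1.** *Consider a stable $r$th order scheme with a regular rule, and let $E=\{e(n/N)\}_{n=1}^N$ be sampled from a frame path. Let $X\subset\{\|x\|\le C_1\}$ be compact, and suppose that for each $x\in X$ there is no interval on which $\psi_x$ is constant. Then there is $C$, independent of $N$, such that for every $x\in X$ and every $\widetilde x$ consistent with $x$,*

$$\|x-\widetilde x\|\le\frac{C}{N^{r+2^{-r}}}.$$

*For every other $x$ with $\|x\|\le C_1$, consistent estimates satisfy $\|x-\widetilde x\|\le C/N^r$.*

*Proof.* We may assume that $N$ is large. Put $y=E^*x$, $y'=E^*\widetilde x$ and $v=x-\widetilde x$.

I. Define

$$g(\theta)=\int_0^\theta\frac{(\theta-\tau)^{r-1}}{(r-1)!}\,e(\tau)\,d\tau.$$

The values of $g$ span $\mathbb R^d$, because $g^{(r)}=e$ almost everywhere. Comparison with Riemann sums gives, uniformly in $n$,

$$(S^rE^*v)_n=\sum_{m\le n}\binom{n-m+r-1}{r-1}\langle v,e(m/N)\rangle=N^r\big(\langle v,g(n/N)\rangle+o(\|v\|)\big).\tag{6.1}$$

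By consistency and stability, the left side has modulus at most $2C_2$. Therefore

$$\|v\|\lesssim1/N^r,\tag{6.2}$$

which proves the last assertion.

II. By compactness, it suffices to treat $x$ in a neighborhood of a fixed $x_0\in X$. Consider the points $\theta$, interior to a $C^1$ piece of $e$, at which $\psi_{x_0}'(\theta)\ne0$ and $\psi_{x_0}(\theta)\in\delta\mathbb Q$. By hypothesis they are dense in $[0,1]$. Choose $\theta_1,\dots,\theta_d$ among them so that $g(\theta_1),\dots,g(\theta_d)$ is a basis. Then choose small closed intervals $U_i$ centered at $\theta_i$ such that

$$\max_i|\langle w,g(\tau_i)\rangle|\gtrsim\|w\|\qquad\text{for all }w\in\mathbb R^d\text{ and }\tau_i\in U_i.\tag{6.3}$$

After shrinking the intervals and then the neighborhood, we may assume that $|\psi_x'|\gtrsim1$ on $U_i$, and that $\psi_x$ takes the value $c_i=\psi_{x_0}(\theta_i)$ in the middle half of $U_i$. By (6.2), also $|\psi_{\widetilde x}'|\gtrsim1$ on $U_i$.

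Fix $i$, and choose $\gamma>0$ with $\delta/2,\,c_i\in\gamma\mathbb Z$. Let $W$ be the constant of Theorem 5.2 for $P=1$, $\nu=2^r$ and $B=C_2+1$.

III. Set $\xi^0_n=y_n-c_i$ and $\varepsilon_j=N^{-1/2^j}$, so that $\varepsilon_{j+1}^2=\varepsilon_j$. We shall define

$$\xi^{j+1}=S\xi^j+b_{j+1},\qquad0\le j<r,$$

with constants $b_{j+1}\in\gamma\mathbb Z$. For any such constants, $\xi^j_n\equiv u^j_n$ modulo $\gamma$ for $1\le j\le r$. We choose them, together with nested intervals $I_0\supset\dots\supset I_r$ of integers and times $n_j$, so that the following hold.

- On $I_j$, the increments $\xi^j_n-\xi^j_{n-1}$ have one sign and modulus $\asymp\varepsilon_j$.
- We have $|\xi^j_{n_j}|\lesssim\varepsilon_j$, and $I_j$ contains the integers in $[n_j,n_j+c/\varepsilon_j]$ for some constant $c>0$.

For $j=0$, let $I_0$ consist of the $n$ with $(n-1)/N,\,n/N\in U_i$. Let $n_0/N$ be a sample point nearest to the solution of $\psi_x=c_i$ in $U_i$.

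Suppose that stage $j<r$ is complete. For a constant $A\ge1$, let

$$I_{j+1}=\mathbb Z\cap\big[n_j+A/\varepsilon_{j+1},\ n_j+3A/\varepsilon_{j+1}\big].$$

For large $N$ this is contained in $I_j$. Summing the increments from $n_j$ shows that $\xi^j$ has one sign on $I_{j+1}$ and that

$$|\xi^j_n|\asymp A\varepsilon_{j+1},\qquad n\in I_{j+1},\tag{6.4}$$

with constants independent of $A$. Hence $S\xi^j$ changes by an amount $\gtrsim A^2$ across the first half of $I_{j+1}$. Fix $A$ so that this change exceeds $\gamma+W$.

The steps of $S\xi^j$ are now $O(\varepsilon_{j+1})$. So at some time $n_{j+1}$ in the first half of $I_{j+1}$, it is within $O(\varepsilon_{j+1})$ of a point $-b_{j+1}\in\gamma\mathbb Z$. This completes stage $j+1$.

IV. Let $I=\{n:n-1,n\in I_r\}$, and put

$$k_n=\big(0,\ u^1_{n-1}-\xi^1_{n-1},\ \dots,\ u^r_{n-1}-\xi^r_{n-1}\big).$$

Numbering the coordinates from $0$, we have

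$$k^j_{n+1}=k^1_n+\dots+k^j_n+c_i-q_n,\qquad 1\le j\le r.$$

By (6.4), $|k_n^j|\le C_2+1$ for $j<r$ and $n\in I$. Thus $k$ is a counter on $I$, and

$$z_n-k_n=(y_n,\xi^1_{n-1},\dots,\xi^r_{n-1}).$$

The increments of this vector are $O(\varepsilon_r)$ by (6.4), and its last coordinate changes by at least $W$ across $I$. By (3.3) and (6.2), both $s_n-s_n'$ and the increments of $z_n-z_n'$ are $O(1/N)$. Hence Property 5.1(a) holds for $y$ and $y'$ with $\varepsilon=O(\varepsilon_r)$.

To check (b), write a nonconstant wall as

$$\lambda(\sigma_n)=a+a_0y_n+\sum_{j=1}^{r-1}a_j\xi^j_{n-1},$$

and let $j$ be the largest index with $a_j\ne0$. Since $e$ is $C^1$ on $U_i$, differences of $y$ of order at least two are $o(1/N)$ there. The difference of $\lambda(\sigma_n)$ of order $j+1$ is therefore

$$a_j\psi_x'(n/N)/N+o(1/N),$$

which has one sign. So $\lambda(\sigma_n)$ is $2^r$-monotone. The coordinates of $z_n'-k_n$ obey the same summation relations with $y'$ in place of $y$, so the argument also applies to $y'$.

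V. Theorem 5.2 and (3.3) now give a time $n$ with $\tau_i=(n-1)/N\in U_i$ and

$$|(S^rE^*v)_{n-1}|\lesssim\varepsilon_r.$$

Doing this for each $i$ and using (6.1) and (6.3), we obtain $N^r\|v\|\lesssim\varepsilon_r$. □

A trigonometric polynomial that is constant on an interval is constant everywhere. This gives the following consequence.

**Corollary 6.2.** *Let $X_0=\{0\}$ if $d$ is even, and let $X_0$ be the first coordinate axis if $d$ is odd. Fix $\rho>0$ and a stable $r$th order scheme with a regular rule. For $H_N^d$ in its natural order, consistent reconstruction has error $O(1/N^{r+2^{-r}})$, uniformly over $\|x\|\le C_1$ with $\operatorname{dist}(x,X_0)\ge\rho$.*

For example, the exponent is $3/2$ for the first order scheme and $9/4$ for (3.6). We do not know the best exponent for the natural order.

## 7. An optimal ordering of the harmonic frames

Throughout this section $d=2J$ is even. We order $H_N^d$ so that the scheme first accumulates a linear function of $x$ of size $N^r$ in its last state variable, and then sweeps that variable slowly. This is the principle of a dual-slope converter.

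To keep the other state variables from disturbing the sweep, we use blocks with vanishing moments. They come from digit products of Prouhet type [12], taken with coprime moduli as in the familiar solution of Problem 6 of the 1990 International Mathematical Olympiad.

### 7.1. The construction

Let $p_1,\dots,p_r$ be the first $r$ primes greater than $J$. Put $\pi_j=p_1\cdots p_{j-1}$, with $\pi_1=1$, and $P=p_1\cdots p_r$. Assume that $P$ divides $N$. For digits $b=(b_1,\dots,b_r)$ with $0\le b_j<p_j$, and for $0\le m<N/P$, define

$$\tau(b)=\sum_{j=1}^rb_j\pi_j,\qquad h[m,b]=h\Big(\frac mN+\sum_{j=1}^r\frac{b_j}{p_j}\Big).$$

The map $\tau$ is a bijection onto $\{0,\dots,P-1\}$. By the Chinese remainder theorem, the vectors $h[m,b]$ list each element of $H_N^d$ once.

Let $L=\lfloor N/(4dP)\rfloor$, and fix an integer $1\le\Lambda\le N/(2P)$. For $1\le i\le d$ we define two segments. Positions within a segment or block are numbered from $0$.

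- The $i$th *loading segment* has length $L\pi_r$. For $0\le m<L$ and $b_r=0$, it has $h[(i-1)L+m,b]$ at position $m+L\tau(b)$.
- The $i$th *sweeping segment* consists of $L$ blocks of length $P$, indexed in increasing order by $(d+i-1)L\le m<(d+i)L$. At position $\tau(b)$, block $m$ has $h[m+\Lambda,b]$ if $b_r=0$, and $h[m,b]$ otherwise.

No vector is used twice, and all labels are valid because $2dL+\Lambda\le N/P$. List the first loading segment, the first sweeping segment, the second loading segment, and so on. Put the unused vectors at the end. Denote the resulting ordered frame by $E_\Lambda$, and let $I_i$ be the set of times occupied by the $i$th sweeping segment.

**Lemma 7.1.** *There is $c=c(d,r)>0$ such that the following hold for $1\le\Lambda\le cN$, with constants depending only on $d$ and $r$. Let $v\in\mathbb R^d$, and write $Z_n=Z_n(E_\Lambda^*v)=(\sigma_n,T_n)$.*

*(i) Within each $I_i$, one has $\|\sigma_n\|\lesssim\|v\|$ and $\|Z_{n+P}-Z_n\|\lesssim\Lambda\|v\|/N$. Every affine function of $\sigma_n$ is $(d+1)$-monotone on each residue class modulo $P$ in $I_i$.*

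*(ii) Each $I_i$ contains times $n,n'$, congruent modulo $P$, with $|T_n-T_{n'}|\gtrsim\Lambda\|v\|$.*

*(iii) For every choice of $n_i\in I_i$, one has $\max_i|T_{n_i}|\gtrsim N^r\|v\|$.*

*Proof.* Note that $N\ge1/c$, so we may assume that $N$ is large. Put $y=E_\Lambda^*v$ and $\chi(\theta)=e^{2\pi\mathrm i\theta}$. Write

$$\langle v,h(\theta)\rangle=\sum_{0<|l|\le J}c_l\chi(l\theta),\qquad\sum_l|c_l|^2\asymp\|v\|^2.$$

I. We use the following observation. Suppose that a string of consecutive entries of $y$ has generating polynomial $Y(w)=(1-w)^{r-1}Y_0(w)$, and that $Sy,\dots,S^{r-1}y$ vanish just before the string. Then they vanish again at its last entry, and $S^ry$ has increased by $Y_0(1)$. Indeed, summation divides the generating series by $1-w$. For $1\le j<r$, the quotient $Y/(1-w)^j$ is a polynomial that ends before the string does, and the coefficients of $Y_0$ sum to $Y_0(1)$.

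For $0<|l|\le J$, set

$$B_l(w)=\prod_{j=1}^{r-1}\ \sum_{a=0}^{p_j-1}\chi(la/p_j)\,w^{a\pi_j}=\prod_{j=1}^{r-1}\frac{1-w^{p_j\pi_j}}{1-\chi(l/p_j)w^{\pi_j}}.$$

Since $\chi(l/p_j)\ne1$, this polynomial has a zero of order exactly $r-1$ at $w=1$. Let $\mu_l\ne0$ be the value of $B_l(w)/(1-w)^{r-1}$ at $w=1$, and put

$$\varphi(\theta)=\sum_{0<|l|\le J}\mu_lc_l\chi(l\theta).$$

This is a real trigonometric polynomial with no constant term, and its coefficient vector has norm $\asymp\|v\|$.

The $i$th loading segment has generating polynomial

$$\sum_lc_lB_l(w^L)\sum_{m=0}^{L-1}\chi\Big(\frac{l((i-1)L+m)}{N}\Big)w^m.$$

Sweeping block $m$ has generating polynomial

$$\sum_lc_l\chi(lm/N)B_l(w)\Big(\chi(l\Lambda/N)+\sum_{a=1}^{p_r-1}\chi(la/p_r)w^{a\pi_r}\Big).$$

Both are divisible by $(1-w)^{r-1}$. By the observation, $Sy,\dots,S^{r-1}y$ vanish at the end of every loading segment and every sweeping block. The respective increments of $S^ry$ are

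$$L^{r-1}\sum_{m=(i-1)L}^{iL-1}\varphi\Big(\frac mN\Big)\qquad\text{and}\qquad\varphi\Big(\frac{m+\Lambda}N\Big)-\varphi\Big(\frac mN\Big).\tag{7.1}$$

II. Let $R_m$ be the value of $S^ry$ just before sweeping block $m$, and let $n$ occupy a fixed position in that block. The coordinates of $(\sigma_n,T_n-R_m)$ are fixed linear combinations of the $P$ entries of the block. They are therefore trigonometric polynomials in $m/N$ of degree at most $J$, with coefficients $O(\|v\|)$.

The derivative of a nonconstant polynomial of this kind has at most $2J=d$ zeros in $[0,1)$. Also, (7.1) gives $|R_{m+1}-R_m|\lesssim\Lambda\|v\|/N$. These facts prove (i).

III. For two blocks $m,m'$ in the same sweeping segment, summing (7.1) gives

$$\begin{aligned}R_{m'}-R_m&=\sum_{a=0}^{\Lambda-1}\Big(\varphi\Big(\frac{m'+a}N\Big)-\varphi\Big(\frac{m+a}N\Big)\Big)\\&=\Lambda\Big(\varphi(m'/N)-\varphi(m/N)+O(\Lambda\|v\|/N)\Big).\end{aligned}$$

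The points $m/N$ belonging to this segment form a grid of spacing $1/N$ in an interval of length at least $1/(8dP)$. A nonzero trigonometric polynomial without constant term is nonconstant on every interval. By compactness, the oscillation of $\varphi$ on any interval of this length is $\gtrsim\|v\|$. The same holds on the grid when $N$ is large. Taking $c$ small, and letting $n,n'$ be the first times of suitable blocks, proves (ii).

IV. The sweeping blocks together contribute $O(\Lambda\|v\|)$ to $S^ry$. Hence, for $n\in I_i$,

$$T_n=L^{r-1}N\Big(\int_0^{i/(4dP)}\varphi(\theta)\,d\theta+O(\|v\|/N)\Big)+O(\Lambda\|v\|).$$

If all $d$ of these integrals vanish, then the primitive of $\varphi$ that vanishes at $0$ has $2J+1$ distinct zeros in $[0,1)$. This primitive is a trigonometric polynomial of degree at most $J$, so $\varphi=0$ and $v=0$. The largest modulus of the integrals is therefore a norm in $v$, and it does not depend on $N$ or $\Lambda$. Since $L\asymp N$, part (iii) follows for small $c$. □

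### 7.2. The error estimate

**Theorem 7.2.** *Let $d$ be even, and consider a stable $r$th order scheme with a regular rule. There are $c,C>0$, depending only on $d$ and the scheme, such that the following holds.*

*Let $N$ be a multiple of $P$, let $1\le\Lambda\le cN$ be an integer, and quantize the coefficients of $x$ with respect to $H_N^d$ in the order $E_\Lambda$. If $C/\Lambda\le\|x\|\le C_1$ and $\widetilde x$ is consistent with $x$, then*

$$\|x-\widetilde x\|\le\frac{C\Lambda}{N^{r+1}}.\tag{7.2}$$

*For every other $x$ with $\|x\|\le C_1$, consistent estimates satisfy $\|x-\widetilde x\|\le C/N^r$.*

*Proof.* Put $v=x-\widetilde x$. By (3.3) and stability, the last coordinate of $Z_n(E_\Lambda^*v)$ has modulus at most $2C_2$. Lemma 7.1(iii) gives $\|v\|\lesssim1/N^r$, which is the last assertion.

On each $I_i$, use the sequence $k_n=k_n(q)$ from (3.2), with $\gamma=\delta/2$. It obeys a recursion in $(k_n,q_n)$ that is independent of $n$. Its first $r$ coordinates are bounded, by stability and Lemma 7.1(i). So it is a counter.

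Apply Lemma 7.1(i) to $x$ and to $\widetilde x$. Both inputs satisfy Property 5.1 with $\nu=d+1$ and $\varepsilon=O(\Lambda/N)$, and $\varepsilon\le1/M$ if $c$ is small. If $\Lambda\|x\|\ge C$ with $C$ large, then Lemma 7.1(ii) supplies the required change of at least $W$ in $T$.

Theorem 5.2 now gives times $n_i\in I_i$ with

$$|t_{n_i}-t_{n_i}'|\lesssim\frac\Lambda N+\|s_{n_i}-s_{n_i}'\|\lesssim\frac\Lambda N+\|v\|\lesssim\frac\Lambda N.$$

By (3.3) and Lemma 7.1(iii), we conclude that $N^r\|v\|\lesssim\Lambda/N$. □

For fixed $0<\rho<C_1$, the choice $\Lambda=\lceil C/\rho\rceil$ gives error $O(1/N^{r+1})$ on $\rho\le\|x\|\le C_1$. For polyhedral rules, Proposition 4.1(i) shows that no unit-norm frame, ordering or decoder gives a better order on this set. Proposition 4.1(ii) shows that one cannot take $\rho=0$.

If $N$ is large but not divisible by $P$, choose a multiple $N'$ of $P$ with $d<N-N'\le d+P$. Appending $H^d_{N-N'}$ to the ordered frame $H^d_{N'}$ gives a unit-norm tight frame of size $N$ with the same error estimate.

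### 7.3. Dual frames selected from the output

For linear rules, the estimate (7.2) can be attained without searching for a consistent point.

**Corollary 7.3.** *In the setting of Theorem 7.2, suppose that the rule has the form (3.5) and that $C/\Lambda\le\|x\|\le C_1$. From $q$ one can select a dual frame $F$ of $E_\Lambda$ and a vector $x_*$ such that*

$$\|x-(Fq+x_*)\|\lesssim\frac{\Lambda}{N^{r+1}}.$$

*The estimate $Fq+x_*$ can be computed in $O(N)$ arithmetic operations. For the scheme (3.6), one has $x_*=0$.*

*Proof.* Compute the vectors $k_n(q)$, and scan each $I_i$ for a pair $n_i,n_i+\omega_i$ satisfying (5.1). Such a pair exists by the proof of Theorem 7.2.

For any such pair, Lemma 7.1(i) gives $\|z_{n_i}-z_{n_i+\omega_i}\|\lesssim\Lambda/N$. The two outputs differ, so $G(z_{n_i})$ is within $O(\Lambda/N)$ of the known threshold

$$\eta_i=\min(q_{n_i},q_{n_i+\omega_i})+\delta/2.$$

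Define a $d\times N$ matrix $V$ and a vector $\zeta\in\mathbb R^d$ by

$$(Vy)_i=a_0y_{n_i}+\sum_{j=1}^ra_j(S^jy)_{n_i-1},\qquad\zeta_i=\eta_i-a_0q_{n_i}.$$

Then

$$V(E_\Lambda^*x-q)=\zeta+O(\Lambda/N).$$

Since $a_r\neq0$, parts (i) and (iii) of Lemma 7.1 show that $VE_\Lambda^*$ is invertible, with inverse of norm $O(1/N^r)$, after decreasing $c$ if necessary. Take

$$F=(VE_\Lambda^*)^{-1}V,\qquad x_*=(VE_\Lambda^*)^{-1}\zeta.$$

Then $FE_\Lambda^*=I_d$, and the error bound follows.

The scan and the iterated sums take $O(N)$ operations, and it remains to solve one $d\times d$ system. For (3.6) we have $a_0=0$ and $\eta_i=0$, so $x_*=0$. □

For (3.6), the reconstruction thus has exactly the form (1.2), with a dual frame that depends on the bits received.

## References

1. R.P. Bambah, S. Chowla, On numbers which can be expressed as a sum of two squares, *Proceedings of the National Institute of Sciences of India,* **13** (1947), 101–103.
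2. J.J. Benedetto, A.M. Powell, Ö. Yılmaz, Sigma-Delta ($\Sigma\Delta$) quantization and finite frames, *IEEE Transactions on Information Theory,* **52** (2006), 1990–2005.
3. J. Blum, M. Lammers, A.M. Powell, Ö. Yılmaz, Sobolev duals in frame theory and Sigma-Delta quantization, *Journal of Fourier Analysis and Applications,* **16** (2010), 365–381.
4. E. Chou, C.S. Güntürk, Distributed noise-shaping quantization: I. Beta duals of finite frames and near-optimal quantization of random measurements, *Constructive Approximation,* **44** (2016), 1–22; II. Classical frames, in: *Excursions in Harmonic Analysis,* Vol. 5, Birkhäuser, 2017.
5. I. Daubechies, R. DeVore, Approximating a bandlimited function using very coarsely quantized data: a family of stable sigma-delta modulators of arbitrary order, *Annals of Mathematics,* **158** (2003), 679–710.
6. C.S. Güntürk, One-bit sigma-delta quantization with exponential accuracy, *Communications on Pure and Applied Mathematics,* **56** (2003), 1608–1630.
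7. C.S. Güntürk, Approximating a bandlimited function using very coarsely quantized data: improved error estimates in sigma-delta modulation, *Journal of the American Mathematical Society,* **17** (2004), 229–242.
8. C.S. Güntürk, N.T. Thao, Refined error analysis in second-order $\Sigma\Delta$ modulation with constant inputs, *IEEE Transactions on Information Theory,* **50** (2004), 839–860.
9. C.S. Güntürk, N.T. Thao, Ergodic dynamics in sigma-delta quantization: tiling invariant sets and spectral analysis of error, *Advances in Applied Mathematics,* **34** (2005), 523–560.
10. F. Krahmer, R. Saab, R. Ward, Root-exponential accuracy for coarse quantization of finite frame expansions, *IEEE Transactions on Information Theory,* **58** (2012), 1069–1079.
11. M. Lammers, A.M. Powell, Ö. Yılmaz, Alternative dual frames for digital-to-analog conversion in Sigma-Delta quantization, *Advances in Computational Mathematics,* **32** (2010), 73–102.
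12. D.H. Lehmer, The Tarry-Escott problem, *Scripta Mathematica,* **13** (1947), 37–41.
13. N.T. Thao, Vector quantization analysis of $\Sigma\Delta$ modulation, *IEEE Transactions on Signal Processing,* **44** (1996), 808–817.
14. N.T. Thao, M. Vetterli, Reduction of the MSE in $R$-times oversampled A/D conversion from $O(1/R)$ to $O(1/R^2)$, *IEEE Transactions on Signal Processing,* **42** (1994), 200–203.
15. N.T. Thao, M. Vetterli, Deterministic analysis of oversampled A/D conversion and decoding improvement based on consistent estimates, *IEEE Transactions on Signal Processing,* **42** (1994), 519–531.
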